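\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large \bf An Instance-Optimal Deterministic Method}

\vspace{5pt}

{\Large \bf for Reaching Level Sets of Convex Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how many subgradients must be calculated to reach one particular level
set $K$ of a convex function, where $K$ has non-empty interior and lies at a
distance $d>0$ from the starting point. We define a number $H(K)$ through the
ellipsoids inscribed in $K$. A single method without line-search reaches every
such set after $O(H(K)+\ln(d/\rho))$ calculations, its only parameter $\rho$ being
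a lower estimate of $d$. Conversely, suppose that a deterministic method is told
$K$ in advance, up to a rank-one perturbation of the coordinates of size
$\eta\le1/2$. Then it needs $\Omega(\eta^2H(K))$ calculations on some convex
function with such a level set. All the constants are absolute. For a maximum of
$m$ affine functions the lower bound persists even if the whole function is told
up to this perturbation, with a loss logarithmic in $m$ and in a condition number of $K$.
\end{abstract}

\section{Introduction} \label{sc:1}

Let $f:\R^n\to\R$ be a convex, possibly non-smooth function. We deal with the problem
\begin{equation} \label{eq:1.1}
 \min_{x\in\R^n} f(x)
\end{equation}
in the black-box setting: at each trial point an oracle returns the value of $f$
and one subgradient, which we cannot choose. Let $f^*$ be the infimum in
(\ref{eq:1.1}). An approximate solution is a point of a level set
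$$
 K=\{x\in\R^n \ | \ f(x)\le\alpha\},\qquad \alpha>f^*.
$$
Throughout the paper we place the starting point $x^0$ at the origin.

The worst-case theory of this problem is well developed. If $K$ contains a ball of
radius $r$ centered at the distance $R$, then the subgradient method needs
$O(R^2/r^2)$ trial points \cite{Sho85}, and cutting plane methods need
$O(n\ln(2R/r))$ points \cite{Lev65,TKE88,Vai96}. Each estimate is unimprovable in
its range of dimensions \cite{NY83,BGP17}. Methods that cover both ranges were given in
\cite{RN23,OAD26}. For recent results on other geometries and on unknown growth
and smoothness parameters, see \cite{BGMM26,JTZ26}. In these works a method is
called optimal if it is best on the hardest member of a wide class.

Konnov \cite{Kon20} observed that step-size rules derived from such an analysis
can be much slower on a particular function than an adaptive conjugate subgradient
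method. He concluded that a method should adjust itself to the function at hand.
We ask how far this adjustment can go. What is the cost of an individual problem,
and can one method attain this cost for all problems at once? The latter property
is known as instance optimality \cite{FLN03}.

A method designed for a single problem would simply name its solution, so something
must be hidden from it. As in the local minimax theory of stochastic optimization
\cite{CDLZ16}, we hide only a small perturbation. Namely, the competing method
knows the set $K$ up to a change of variables from the family
$$
 \mathcal A_\eta=\{A\in\R^{n\times n} \ | \ {\rm rank}(A-I)\le1,\ \|A-I\|\le\eta\},
 \qquad 0<\eta\le1/2 .
$$
The answer can then be written explicitly. Let $\ln^+t=\max\{\ln t,0\}$. For an
ellipsoid $E$ with center $z(E)$ and semi-axes $s_1,\dots,s_n>0$, and for $\sigma>0$, we set
\begin{equation} \label{eq:1.2}
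 V(E,\sigma)=\sum_{i=1}^n\ln^+\frac{\sigma^2}{s_i^2},\qquad
 H(K)=\inf_{E\subseteq K,\ \sigma>0}
 \left\{\frac{\|z(E)\|^2}{\sigma^2}+V(E,\sigma)\right\}.
\end{equation}
The first term is the price of the subgradient method at the resolution $\sigma$.
The second one counts the bisections needed in the directions where $E$ is thinner
than $\sigma$. We prove the following assertions, in which all constants are absolute.

\begin{itemize}
\item One method reaches each level set with non-empty interior after
$O(H(K)+\ln(d/\rho))$ trial points. Here $d>0$ is the distance to $K$, and
$\rho\le d$ is the only parameter (Theorem \ref{thm:1}).

\item Every deterministic method needs $\Omega(\eta^2H(K))$ points on some convex
function whose level set is $A^{-1}K$ with $A\in\mathcal A_\eta$
(Theorem \ref{thm:2}). Thus, for a fixed $\eta$, knowledge of the shape and position
of $K$ saves at most a constant factor and the term $\ln(d/\rho)$.

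\item If $f$ is a maximum of $m$ affine functions and $K$ contains a ball as above,
this bound holds up to the factor $\ln(4mR/r)$ for the functions $f(Ax)$ themselves
(Theorem \ref{thm:3}).

\item For a bounded set known up to a shift we obtain matching bounds of the same
kind in the separation oracle model. They extend to randomized methods if the shift
may be a large constant times the radius of the set (Theorem \ref{thm:4}).
\end{itemize}
We are not aware of an earlier characterization of the oracle complexity of an
arbitrary convex set up to constant factors.

Our method is a regularized conic version of the method of inscribed ellipsoids of
Tarasov, Khachiyan and Erlikh \cite{TKE88}, and Lemma \ref{lm:1} is a counterpart of
their volume estimate. Upper bounds that combine a norm with a log-determinant are
known for the second-order perceptron \cite{CCG05}. A lower estimate of the distance
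serves as the only parameter in \cite{DM23} as well. The lower bounds use a
resisting oracle \cite{NY83}. It keeps a measure restricted by the previous cuts,
which is the idea of the center of gravity method \cite{Lev65} taken from the
opposite side.

The results have two limitations. First, for a general $f$ the competitor is told
only the level set, so that gains from smoothness or growth of $f$ outside $K$ are
not measured. Proposition \ref{pr:1} shows that some restriction of this kind is
necessary. Second, our iteration is more expensive than that of \cite{Kon20}, since
it stores the previous subgradients and solves an auxiliary convex problem.

\section{Basic Preliminaries} \label{sc:2}

We write $B(x,r)$ for a closed Euclidean ball. Given a positive semi-definite matrix $Q$, we set
$\Ell(w,Q)=w+Q^{1/2}B(0,1)$. The support function of this ellipsoid is
$\langle u,w\rangle+\langle u,Qu\rangle^{1/2}$.

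A closed convex set $K\subset\R^n$ will be called {\em admissible} if it has
non-empty interior and $0\notin K$. The smallest semi-axis of any $E\subseteq K$ is
then at most $\|z(E)\|$. Hence
\begin{equation} \label{eq:2.1}
 V(E,\sigma)\ge\ln\bigl(\sigma^2/\|z(E)\|^2\bigr),\qquad H(K)\ge1 .
\end{equation}
If $A\in\mathcal A_{1/2}$, then the center of $A^{-1}E$ has norm at most
$2\|z(E)\|$, and its ordered semi-axes are at least $2s_i/3$. Replacing $\sigma$ with
$2\sigma/3$, we obtain
\begin{equation} \label{eq:2.2}
 H(A^{-1}K)\le9H(K).
\end{equation}

We next introduce a conic analogue of $H$. Let $C\ne\R^{n+1}$ be a closed convex
cone in $\R^{n+1}$ with non-empty interior. A pair $(w,Q)$ is {\em feasible} for $C$
if $0\prec Q\preceq I$ and $\Ell(w,Q)\subseteq C$. We set
$$
 \phi(w,Q)=\|w\|^2-\ln\det Q
$$
and denote by $\Phi(C)$ the infimum of $\phi$ over the feasible pairs. As in
(\ref{eq:2.1}), $\Phi(C)\ge1$, and $C'\subseteq C$ implies $\Phi(C')\ge\Phi(C)$.
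Besides, if $\Ell(w,M)\subseteq C$ and $0\prec M\preceq I+bb^\top$, then
\begin{equation} \label{eq:2.3}
 \Phi(C)\le\|w\|^2-\ln\det M+\|b\|^2 .
\end{equation}
Indeed, at most one eigenvalue of $M$ exceeds $1$, and it is at most $1+\|b\|^2$.
Replacing it with $1$ gives a feasible pair.

\begin{lemma} \label{lm:1}
Let $C'\subseteq C$ be two such cones. Let $(w,Q)$ be feasible for $C$,
$\phi(w,Q)\le\Phi(C)+1/30$, and $w\notin{\rm int}\,C'$. Then
$\Phi(C')\ge\Phi(C)+1/10$.
\end{lemma}
{\bf Proof.} Take any pair $(w',Q')$ feasible for $C'$. There exist a non-singular
matrix $G$ and a diagonal matrix $\Lambda={\rm diag}(\lambda_i)\succ0$ such that
$Q=GG^\top$ and $Q'=G\Lambda^2G^\top$. Set $\bar w=(w+w')/2$, $h=(w'-w)/2$, and
$$
 M=G\left[\Lambda+\tfrac18(I-\Lambda)^2\right]G^\top+\tfrac13hh^\top .
$$

We first show that $\Ell(\bar w,M)\subseteq C$. Fix a vector $u$ and put
$$
 p=\|G^\top u\|,\quad p'=\|\Lambda G^\top u\|,\quad \bar p=\frac{p+p'}2,\quad
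 \delta=\frac{p'-p}2,\quad \tau=\langle u,h\rangle .
$$
The support function of the convex hull of $\Ell(w,Q)$ and $\Ell(w',Q')$ equals
$\langle u,\bar w\rangle+\bar p+|\tau+\delta|$ at $u$. Since
$(\tau+\delta)^2\ge\tau^2/3-\delta^2/2$ and $\bar p^2-\delta^2=pp'$, we have
$$
 (\bar p+|\tau+\delta|)^2\ge\tfrac12\bar p^2+\tfrac12pp'+\tfrac13\tau^2
 \ge\langle u,Mu\rangle .
$$
The last step uses $\bar p\ge\frac12\|(I+\Lambda)G^\top u\|$ and
$pp'\ge\langle G^\top u,\Lambda G^\top u\rangle$. Therefore $\Ell(\bar w,M)$ lies in
the convex hull, which lies in $C$.

We now estimate the determinant. Let $\tilde h=G^{-1}h$ and $\lambda=\min_i\lambda_i$.
The point $w$ is not interior to $\Ell(w',Q')$, hence
$\sum_i\tilde h_i^2/\lambda_i^2\ge1/4$. The inequality
$\det(I+Z)\ge1+{\rm tr}\,Z$ for $Z\succeq0$ gives
$$
 \frac{\det M}{\sqrt{\det Q\det Q'}}
 \ge1+\sum_i\frac{(1-\lambda_i)^2}{8\lambda_i}+\sum_i\frac{\tilde h_i^2}{3\lambda_i}
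 \ge1+\frac{(1-\lambda)^2}{8\lambda}+\frac{\lambda}{12}
 \ge\frac34+\sqrt{\frac5{48}}>\frac{15}{14}.
$$

Finally, $M\preceq(Q+Q')/2+hh^\top\preceq I+hh^\top$ and
$\|\bar w\|^2+\|h\|^2=(\|w\|^2+\|w'\|^2)/2$. Thus (\ref{eq:2.3}) yields
$$
 2\Phi(C)\le\phi(w,Q)+\phi(w',Q')-2\ln(15/14).
$$
Since $2\ln(15/14)-1/30>1/10$, the result follows. \QED

For the lower bounds we need three known facts.
\begin{itemize}
\item[(a)] Marginals of a log-concave function are log-concave \cite{Pre73}.
\item[(b)] If a real random variable has a log-concave density and standard
deviation $s$, then it exceeds its mean with probability at least $1/e$, and its
density is at most $1/s$ \cite[Lemmas 5.4 and 5.5]{LV07}.
\item[(c)] Let $\gamma$ be the standard Gaussian density, and let a density $\nu$
have mean $\mu$ and covariance eigenvalues $\lambda_i$. Since Gaussian laws maximize
entropy for a given covariance,
$$
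 2\int\nu\ln(\nu/\gamma)\ge\|\mu\|^2+\sum_i(\lambda_i-1-\ln\lambda_i).
$$
\end{itemize}

Given an affine subspace $L\subseteq\R^n$, let $p_L$ be its point of minimal norm and let
$\gamma_L$ be the standard Gaussian measure on $L$ centered at $p_L$. It is the unit
mass if $L$ is a point. A {\em cell} is a pair $(Y,L)$ where $Y\subseteq L$ is convex
and $\gamma_L(Y)>0$. Its {\em cost} is
$$
 \Psi=\|p_L\|^2/2-\ln\gamma_L(Y).
$$
The {\em law} of the cell is $\gamma_L$ conditioned on $Y$. If this law has mean
$\bar y$ and covariance matrix $\Sigma$, we call $\Ell(\bar y,\Sigma/100)$ the
{\em core} of the cell. By convexity, $\bar y\in Y$.

\begin{lemma} \label{lm:2}
Each cell has the following properties.

(i) $\|\bar y\|^2+\sum_i\ln^+(1/(e\lambda_i))\le2\Psi$, where $\lambda_i$ are the
$\dim L$ positive eigenvalues of $\Sigma$.

(ii) Every closed half-space that meets the core has probability at least $1/4$
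under the law of the cell.

(iii) If $a\in\R^n$ and $L'=\{y\in L \ | \ \langle a,y-\bar y\rangle=0\}$, then
$(Y\cap L',L')$ is a cell of cost at most $\Psi$.
\end{lemma}
{\bf Proof.} Apply (c) to the law of the cell in the space $L$ with origin $p_L$.
The left-hand side equals $-2\ln\gamma_L(Y)$. Since
$\|\bar y\|^2=\|p_L\|^2+\|\bar y-p_L\|^2$ and
$\lambda-1-\ln\lambda\ge\ln^+(1/(e\lambda))$, we obtain (i).

By (a), a linear function of $y$ is either constant on $L$ or has a log-concave
density. By (b), it exceeds its mean by at least one tenth of its standard deviation with
probability at least $1/e-1/10>1/4$. This gives (ii).

In (iii) we can assume $L'\ne L$. Let $\tau$ be the coordinate on $L$ that is
measured from $p_L$ along a unit normal to $L'$. Let $\chi(\tau)$ be the Gaussian
measure of the corresponding section of $Y$. The function $\chi$ is log-concave by
(a). Under the law of the cell, $\tau$ has the density $\nu=\chi\gamma/\gamma_L(Y)$;
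let $\bar\tau$ be its mean. Jensen's inequality and (c) give
$$
 \ln\chi(\bar\tau)\ge\int\nu\ln\chi=\ln\gamma_L(Y)+\int\nu\ln(\nu/\gamma)
 \ge\ln\gamma_L(Y)+\bar\tau^2/2 .
$$
It remains to note that $\chi(\bar\tau)=\gamma_{L'}(Y\cap L')$ and
$\|p_{L'}\|^2=\|p_L\|^2+\bar\tau^2$. \QED

\section{The Basic Method and Its Complexity} \label{sc:3}

Our assumptions are as follows.

{\bf (A1)} {\em $f$ is a finite convex function on $\R^n$.}

{\bf (A2)} {\em The level $\alpha$ satisfies $f^*<\alpha<f(0)$.}

Under these assumptions the level set $K$ is admissible. It may be unbounded, and
$f^*$ may equal $-\infty$. We denote by $d$ the distance from the origin to $K$.
Points of $\R^{n+1}$ are written as $w=(v,t)$ with $t\in\R$.

\medskip
\noindent{\bf Method (IEM).}

{\em Step 0:} Choose a number $\rho>0$. Set $x^0:=0$,
$C_0:=\{(v,t) \ | \ t\ge0\}$, $k:=0$.

{\em Step 1:} Compute $g^k\in\partial f(x^k)$ and set
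$$
 C_{k+1}:=\{(v,t)\in C_k \ | \ \langle g^k,\rho v-tx^k\rangle\le0\}.
$$
If $g^k=0$ or $C_{k+1}$ has empty interior, stop.

{\em Step 2:} Find a pair $(w^{k+1},Q_{k+1})$ feasible for $C_{k+1}$ such that
$$
 \phi(w^{k+1},Q_{k+1})\le\Phi(C_{k+1})+1/30 .
$$

{\em Step 3:} Write $w^{k+1}=(v,t)$, set $x^{k+1}:=\rho v/t$, $k:=k+1$ and go to Step 1.
\medskip

In Step 3 we have $t>0$, since $w^{k+1}$ is interior to $C_0$. The method does not
use $\alpha$, and the values of $f$ serve only to select the best trial point.
One run is therefore enough for all the levels.

\begin{theorem} \label{thm:1}
Let {\bf (A1)}--{\bf (A2)} hold and $\rho\le d$. Then (IEM) finds a point of $K$
within
\begin{equation} \label{eq:3.1}
 250H(K)+20\ln(d/\rho)
\end{equation}
trial points.
\end{theorem}
{\bf Proof.} Let $\widehat K$ be the closed cone generated by $K\times\{\rho\}$.
Suppose that $x^0,\dots,x^{k-1}\notin K$. Then
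\begin{equation} \label{eq:3.2}
 g^i\ne0,\qquad \langle g^i,x-x^i\rangle\le0\quad\forall x\in K,\qquad i=0,\dots,k-1 .
\end{equation}
Hence $\widehat K\subseteq C_k$, and the method has not stopped. For
$1\le i\le k-1$ the point $w^i$ lies on the hyperplane added in Step 1, so that
$w^i\notin{\rm int}\,C_{i+1}$. Lemma \ref{lm:1} gives
$\Phi(\widehat K)\ge\Phi(C_k)\ge1+(k-1)/10$. In particular,
\begin{equation} \label{eq:3.3}
 k+1\le10\,\Phi(\widehat K).
\end{equation}

We now estimate $\Phi(\widehat K)$. Take an ellipsoid $E\subseteq K$ with center $z$
and a number $\sigma>0$. Shortening the semi-axes to $\min\{s_i,\sigma\}$, we obtain
$\Ell(z,\sigma^2Q)\subseteq K$ with $Q\preceq I$ and $-\ln\det Q=V(E,\sigma)$. Put
$b=(z,\rho)/\sigma$. The cone $\widehat K$ contains the points
$b+(Q^{1/2}\xi,0)$ and $(1+\tau)b$ for $\|\xi\|\le1$ and $|\tau|\le1$, and it contains
their sums. Therefore
$$
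 \Ell(2b,M)\subseteq\widehat K,\qquad M={\rm diag}(Q,0)+bb^\top,\qquad
 \det M=(\rho/\sigma)^2\det Q .
$$
By (\ref{eq:2.3}),
\begin{equation} \label{eq:3.4}
 \Phi(\widehat K)\le5\,\frac{\|z\|^2+\rho^2}{\sigma^2}+V(E,\sigma)+\ln\frac{\sigma^2}{\rho^2}.
\end{equation}

Let $\bar z$ be the point of $K$ of minimal norm and $\beta=d/\|z\|\le1$. The
ellipsoid $E'=(1-\beta)\bar z+\beta E$ lies in $K$, its center has norm at most $2d$,
and $V(E',\beta\sigma)=V(E,\sigma)$. Applying (\ref{eq:3.4}) to $E'$ and
$\beta\sigma$ and using (\ref{eq:2.1}), we obtain
$$
 \Phi(\widehat K)\le25\|z\|^2/\sigma^2+2V(E,\sigma)+2\ln(d/\rho).
$$
Taking the infimum over $E$ and $\sigma$ and using (\ref{eq:3.3}), we see that $k+1$
does not exceed (\ref{eq:3.1}). \QED

The function entered the proof only through (\ref{eq:3.2}). Hence $k+1$ is bounded by
(\ref{eq:3.1}) for any admissible set $K$ and any vectors $g^i$ satisfying
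(\ref{eq:3.2}). Inequalities (\ref{eq:3.3}) and (\ref{eq:3.4}) require neither
$0\notin K$ nor $\rho\le d$.

\section{Optimality of the Method} \label{sc:4}

By a deterministic method we mean any rule that selects each trial point from the
previous answers of the oracle. There are no restrictions on its memory or
computations, and the rule may depend on $f$, $\alpha$ and $\eta$. In this section the
trial points are numbered from one.

We will perturb $K$ with the help of an affine function $\ell$ and a number $H$
having the following property.

{\bf (P)} {\em $\|\nabla\ell\|\le1$, $\ell_0:=\inf_K\ell>0$, and for all ellipsoids
$E\subseteq K$ and all $\sigma>0$,}
$$
 V(E,\sigma)\le H/2\quad\Longrightarrow\quad \ell(z(E))\ge\sigma\sqrt{H/8}.
$$

\begin{lemma} \label{lm:3}
If $K$ is admissible, then {\bf (P)} holds with $H=H(K)$ and a linear function
$\ell$ such that $\ell_0\ge d/2$.
\end{lemma}
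{\bf Proof.} Let $D$ be the set of vectors $z(E)/\sigma$ with $E\subseteq K$ and
$V(E,\sigma)\le H/2$. Equivalently, $v\in D$ if there exist $t>0$ and a symmetric
matrix $S$ such that
$$
 v+SB(0,1)\subseteq tK,\qquad 0\prec S\preceq I,\qquad -2\ln\det S\le H/2 .
$$
Since $t_1K+t_2K=(t_1+t_2)K$ and $\ln\det$ is concave, the set $D$ is convex, and
$D+\tau K\subseteq D$ for all $\tau>0$. By (\ref{eq:1.2}), $\|v\|^2\ge H/2$ on $D$.
If $D\ne\varnothing$, there is therefore a unit vector $u^1$ with
$\langle u^1,v\rangle\ge\sqrt{H/2}$ on $D$. Letting $\tau\to\infty$ shows that
$\langle u^1,x\rangle\ge0$ on $K$. If $D=\varnothing$, we take $u^1=0$. There is also a
unit vector $u^0$ with $\langle u^0,x\rangle\ge d$ on $K$. The function
$\ell(x)=\langle u^0+u^1,x\rangle/2$ is as required. \QED

In the next two lemmas, $K$ is a closed convex set with non-empty interior,
{\bf (P)} holds, and $0<\eta\le1/2$. We fix a ball $B(z^0,r)\subseteq K$ and a number
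$\kappa\ge\max\{1,\ell(z^0)/r\}$, and set
$$
 \theta=\sqrt{6000/H},\qquad A_y(x)=x+\theta\ell(x)y .
$$
If $\ell$ is linear and $\theta\|y\|\le\eta$, then $A_y\in\mathcal A_\eta$. In any case,
\begin{equation} \label{eq:4.1}
 \ell(A_y(x))=(1+\theta\langle\nabla\ell,y\rangle)\,\ell(x),
\end{equation}
and the first factor belongs to $[1/2,3/2]$ if $\theta\|y\|\le\eta$.

\begin{lemma} \label{lm:4}
Let $H\ge1000$, and let a cell $(Y,L)$ of cost $\Psi$ satisfy
$$
 \Psi+q\ln\kappa\le\eta^2H/12000,\qquad q=n-\dim L .
$$
Then $\theta\|\bar y\|\le\eta$, and for each $x\in\R^n$ the core contains a point $y'$
such that $A_{y'}(x)\notin K$.
\end{lemma}
{\bf Proof.} Lemma \ref{lm:2}(i) gives $\theta^2\|\bar y\|^2\le2\theta^2\Psi\le\eta^2$.
Suppose that $A_y(x)\in K$ for all $y$ in the core, and put $z=A_{\bar y}(x)$. By
(\ref{eq:4.1}), $\ell(x)>0$ and $\ell(z)\le3\ell(x)/2$. The points $A_y(x)$ fill a
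possibly flat ellipsoid $E\subseteq K$ with center $z$. It has $q$ zero semi-axes,
and the others are
$$
 s_i=\theta\ell(x)\sqrt{\lambda_i}/10=\sigma\sqrt{e\lambda_i},
 \qquad\mbox{where } \sigma=\theta\ell(x)/(10\sqrt e).
$$
Set $\beta=\sigma/(\sigma+\kappa r)$ and $\sigma'=(1-\beta)\sigma=\beta\kappa r$. The set
$(1-\beta)E+\beta B(z^0,r)\subseteq K$ contains an ellipsoid $E'$ with center
$z'=(1-\beta)z+\beta z^0$ and semi-axes
$$
 (1-\beta)s_i+\beta r=\sigma'(s_i/\sigma+1/\kappa).
$$
By Lemma \ref{lm:2}(i), $V(E',\sigma')\le2\Psi+2q\ln\kappa\le H/2$. Now {\bf (P)} gives
$$
 \sqrt{H/8}\le\frac{\ell(z')}{\sigma'}\le\frac{\ell(z)}{\sigma}+1
 \le\frac{15\sqrt e}{\theta}+1\le0.32\sqrt H+1,
$$
which is impossible for $H\ge1000$. \QED

\begin{lemma} \label{lm:5}
Let $1\le k\le\eta^2H/17000$. One can answer successively presented points
$x^1,\dots,x^k$ with affine functions $c_1,\dots,c_k$ so that $c_j(x^j)>0$ and the
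following holds. After each answer there exists $y$ with $\the0$
\end{lemma}

\end{document}
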